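# Estimating $f$-Divergences without Storing the Logistic Posterior: Upper and Lower Bounds on Memory

Claude

*Autonomous unpublished manuscript*

**Abstract**

Song, Reid, Williamson and Smola estimate $f$-divergences from a stream by maintaining a logistic posterior. We ask how far the memory of a streaming estimator can be reduced. We assume a well-specified model with features in the unit ball, weight norm at most $B$ and bounded log-odds. A clock and read-only random bits are free.

With $S$ bits and $m$ observations in dimension above $S$, we bound the optimal error through the best approximation of $f(e^t)$ by polynomials of degree $\Theta(\sqrt{S\log m}/B)$. The lower bound holds for $B^2\log m\le S\le m$. If also $S\ge\log^2m$ and $m$ is quasi-polynomially large in $S$, one estimator matches it for all $f$, up to constants, small additive terms and a slightly larger approximation interval. In that range the optimal error for the variational divergence is $\Theta(B/\sqrt{S\log m})$. Given quasi-polynomially many observations, analytic divergences such as KL can be estimated to accuracy $\epsilon$ with $\operatorname{polylog}(B/\epsilon)$ bits. In high dimension, polynomially many observations do not suffice with this memory for any nontrivial $f$.

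## 1 Introduction

The $f$-divergences $I_f(Q,R)=\int f(dQ/dR)\,dR$ measure how well two distributions can be told apart. Song et al. [1] turn this interpretation into an algorithm. They label observations by their source, fit a logistic posterior, and integrate its cost-weighted Bayes risks. A single fit serves every $f$, and an online version handles long streams.

Their analysis does not count memory. When the dimension is unrestricted, storing a posterior to accuracy $\epsilon$ takes $\Omega(B^2/\epsilon^2)$ bits, where $B$ bounds the weight norm. Yet the desired output is one number. We ask whether this cost is necessary, and how the answer depends on $f$.

Earlier work addresses neighbouring questions. Variational estimators also store a fitted function [2]. Kong and Valiant [3] estimate the error of a logistic model without learning it, but they save observations rather than memory and use Gaussian covariates. For entropy on a finite alphabet, small memory costs only polynomially many observations [4, 5]. Andoni et al. [6] bound the space needed for hinge-loss problems on worst-case streams. Memory lower bounds for independent observations are known for parity learning [7] and for several high-dimensional estimation and testing problems [8, 9]. Closest in form to our hard instances is the non-Gaussian component analysis of Dudeja and Hsu [8], whose bound concerns recovering a direction from a weak signal. We know of no published result that determines the memory cost of an $f$-divergence in the model of [1].

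We show that the relevant quantity is

$$K:=\frac{\sqrt{S\log m}}{B}.\tag{1}$$

In the range of $S$ and $m$ given in Section 2, an $S$-bit estimator can recover the distribution of the log-odds up to frequencies of order $K$, and in high dimension it can go no further. At quasi-polynomial sample sizes, the variational divergence therefore needs nearly as much memory as the posterior, whereas KL needs exponentially less.

The lower bounds use moment matching [10] and the sharp Hausdorff–Young inequality [11]. The hard instances hide the log-odds in a manner reminiscent of continuous LWE [12]. Our main lemma is related to Gap-Hamming and Fourier-growth bounds [13, 14], and to Razborov's approximation of acceptance probabilities by polynomials [15]. The estimator borrows polynomial features for the sigmoid [16], the use of moment matrices for divergences [17], random sign sketches [18], recursive recomputation [19] and the Poisson product estimator [20].

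Section 2 states the main bounds. Section 3 describes the estimator, and Section 4 describes the hard instances. Section 5 gives extensions and open cases. Proofs are in the Appendix.

## 2 Relation between Memory and Polynomial Approximation

**The Model** We identify an observation $X$ with its feature vector in the unit ball of $\mathbb R^d$. The label $Y$ is uniform on $\{-1,1\}$, with $X\sim Q$ when $Y=1$ and $X\sim R$ otherwise. Following [1], the posterior is logistic and bounded away from 0 and 1:

$$\eta(X)=\frac1{1+e^{-t}},\qquad t=\langle\theta,X\rangle,\qquad \|\theta\|\le B,\qquad |t|\le a\ \text{ almost surely}.$$

We call $t$ the *score*. Nothing else is assumed about the law of $X$. Since $dQ/dR=e^t$, every convex $f:(0,\infty)\to\mathbb R$ with $f(1)=0$ satisfies

$$I_f=\mathbb E_R\,g(t),\qquad g(t):=f(e^t).$$

We fix $a>0$ and any $b>a$, and assume $B\ge\max\{3,8a\}$. Unless stated otherwise, the positive constants $c,C$ and those in $O(\cdot)$ depend only on $a,b$.

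**Streaming Estimators** An $S$-bit estimator reads $m$ independent pairs $(X,Y)$ once. Between observations it occupies one of $2^S$ states. Its update is any measurable function of the state, the current pair, the time and a read-only random string independent of the data. The final state and the string determine its output. Only the state counts as memory.

We write $\epsilon_f(m,S)$ for the infimum of the errors that such an estimator can guarantee, with probability at least $2/3$, throughout the model.

**Approximation Error** Let $\|\cdot\|_a$ be the supremum norm on $[-a,a]$. Let $E_k(g;a)$ be the distance in this norm from $g$ to the polynomials of degree at most $k$. Define $\deg_a(\epsilon)$ as the least integer $k\ge0$ with $E_k(g;a)\le\epsilon$, and put

$$S_0:=\lceil\max\{B^2\log m,\ \log^2m\}\rceil.$$

**Theorem 1** *Let $m\ge C$, $B^2\log m\le S\le m$ and $d>S$. For every $f$,*

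$$\epsilon_f(m,S)\ge c\,E_{CK}(g;a)-C\|g\|_a\,e^{-K}.$$

**Theorem 2** *Let $m\ge C$ and $S_0\le S\le\exp(c\log^{1/4}m)$. In every dimension there is an $S$-bit estimator, with updates independent of $f$, such that with probability at least $2/3$, simultaneously for all $f$,*

$$|\hat I_f-I_f|\le E_{cK}(g;b)+C\|g\|_b\exp(-c\log^{1/4}m).$$

Thus, above $S_0$ and with enough observations, memory scales as the square of the approximation degree.

**Corollary 3** *In the following statements the constants may also depend on $f$.*

*(i) Let $0<\epsilon\le1/2$, $\log m\ge C\log^4(B/\epsilon)$ and $d>m$. The least $S$ with $\epsilon_f(m,S)\le\epsilon$, denoted $S_f$, satisfies*

$$c\,\frac{B^2\deg_a(C\epsilon)^2}{\log m}\le\max\{S_f,S_0\}\le C\max\Big\{\frac{B^2\deg_b(\epsilon/2)^2}{\log m},\,S_0\Big\}.$$

*(ii) Let $f(u)=(u-u_0)_+^\alpha-(1-u_0)_+^\alpha$, with $\alpha\ge1$ and $|\log u_0|<a$. If $m\ge C$, $d>S$ and $S_0\le S\le\exp(c\log^{1/4}m)$, then*

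$$\epsilon_f(m,S)=\Theta\Big(\Big(\frac{B^2}{S\log m}\Big)^{\alpha/2}\Big).$$

*The lower bound in (ii) holds throughout the range of Theorem 1.*

Up to scaling, $\alpha=1$ gives the statistical informations of [1] at cost $u_0/(1+u_0)$, including the variational divergence. For $\alpha>2$, the function $f$ is twice differentiable, as [1] assumes. For fixed $B$ and unrestricted dimension, the $m^{-1/2}$ online rate stated there then requires $\Omega(m^{1/\alpha}/\log m)$ bits, whatever algorithm is used.

## 3 Estimation without a Stored Posterior

---

**Algorithm 1** Small-Memory Estimation of $f$-Divergence

1. Draw random projections. Through a shallow circuit in the population moments, they define a vector $w$ that predicts the score. Do not store $w$.
2. Whenever a linear function of $w$ is needed, estimate it without bias by evaluating the circuit recursively on fresh observations.
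3. Use coarsely rounded linear functions of $w$ to estimate $\mathbb E_R e^{\mathrm i\omega t}$ at $O(K)$ frequencies. Answer each $f$ with a linear combination of the results.

---

Fix an accuracy parameter $\ell\ge\max\{C,\log B\}$ and put $\delta=e^{-\ell}$. Write $h=\mathbb E[Y|X]=\tanh(t/2)$. The norm $\|\cdot\|_{L^2}$ refers to the marginal law of $X$.

**Step 1** By a *circuit* we mean a collection of numbers of magnitude $e^{O(\ell^2)}$, arranged in $O(\ell^2)$ levels. Its inputs are expectations of known functions of $(X,Y)$ bounded by 1. Every other entry is a known polynomial in entries of lower levels, with degree at most 3, with $e^{O(\ell^2)}$ terms, and with coefficients $O(1)$.

**Lemma 4** *One can draw, independently of $Q$ and $R$, a circuit and a map $z$ into the unit ball of dimension $e^{O(\ell)}$ with the following property. The circuit contains numbers $\mu_0,\dots,\mu_J$, where $\ell\le J=O(\ell)$, and the coordinates of a vector $w$. With probability at least $0.98$,*

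$$\max_{j\le J}|\mu_j-\mathbb Eh^j|\le\delta,\qquad \|w\|\le10B,\qquad \|\langle w,z\rangle-t\|_{L^2}\le7\delta.\tag{2}$$

The circuit replaces logistic regression by a short sequence of linear regressions. Given an approximation of $h^j$, we multiply it by $Y$ and regress on polynomial features to approximate $h^{j+1}$.

**Step 2** A *trial* produces a random number with the desired mean and with second moment at most a known $\Lambda$. A *routine* runs $\lceil(\Lambda+1)/\delta^2\rceil$ independent trials. It rounds each result at random to a neighbouring integer, preserving the mean, and adds it to a counter. The resulting average is unbiased and has variance at most $\delta^2$.

A trial for an input reads one observation. A trial for any other entry selects a uniformly random term of its polynomial and calls an independent routine for each factor. It returns their product, multiplied by the coefficient and by the number of terms.

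**Lemma 5** *The routine for any circuit entry is unbiased, has variance at most $\delta^2$, and holds $O(\ell^2)$ counters at a time. Including recursive calls, it runs $e^{O(\ell^4)}$ trials, each with second moment $e^{O(\ell^2)}$ given the past.*

**Step 3** Fix $s\ge\log m$. Draw $N\sim\text{Poisson}(s)$ and independent uniform sign vectors $\sigma_1,\dots,\sigma_N$. Treat each $\langle w,\sigma_j\rangle$ as one more circuit entry, run its routine, and round the result without bias to a neighbouring integer multiple $BZ_j$ of $B$. Keep only the integers $Z_j$. Then read a fresh pair $(X,Y)$ and form

$$\Xi_\omega=\prod_{j=1}^N\Big(1+\frac{\mathrm i\omega}{s}\,BZ_j\langle\sigma_j,z(X)\rangle\Big).$$

**Lemma 6** *Suppose (2) holds. Then*

$$\mathbb E[\Xi_\omega\mid X,Y]=e^{\mathrm i\omega\langle w,z(X)\rangle},\qquad \mathbb E|\Xi_\omega|^2\le\exp(301B^2\omega^2/s).$$

*With probability at least $1-m^{-2}$, we have $N=O(s)$ and the list $Z_1,\dots,Z_N$ fits in $O(s)$ bits.*

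With $s$ proportional to $S$, the variance is a small power of $m$ for $|\omega|\le cK$. This explains (1). The next lemma converts polynomials into these frequencies.

**Lemma 7** *If $P$ has degree at most $k$, where $k\ge2$, there are coefficients $|c_\nu|\le\|P\|_b$ such that*

$$\Big\|P-\sum_{|\nu|\le Ck}c_\nu e^{\mathrm i\pi\nu t/b}\Big\|_a\le Ce^{-k}\|P\|_b.$$

**Analytic Divergences** When $f$ is analytic, the moments $\mu_j$ suffice and Step 3 can be omitted. This also removes the requirement $S\ge B^2\log m$.

**Theorem 8** *Let $f$ be analytic near $[e^{-a},e^a]$, let $0<\epsilon\le1/2$, and put $L=\log(B/\epsilon)$. In every dimension, $O(L^6)$ bits and $\exp(O(L^4))$ observations suffice to estimate $I_f$ within $\epsilon$ with probability at least $2/3$. The constants depend on $f$ and $a$.*

A standard counting argument shows that the posterior itself is far more expensive.

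**Proposition 9** *Let $0<\epsilon\le\min\{1,a\}/40$ and $d\ge n:=\lfloor(B/(40\epsilon))^2\rfloor$. Suppose that, throughout the model, the final state and the random string determine a function $\hat\eta$ with $\mathbb E_X|\hat\eta-\eta|\le\epsilon$ with probability at least $2/3$. Then $S\ge n/6-1$, regardless of $m$.*

Table 1: Memory for accuracy $\epsilon\to0$, with fixed $B$, unrestricted dimension, and $\log m$ a sufficiently large constant multiple of $\log^4(1/\epsilon)$.

| Target | Bits |
|---|---|
| Posterior, in $L^1$ | $\Omega(\epsilon^{-2})$ |
| Variational divergence | $\Theta(\epsilon^{-2}/\log^4(1/\epsilon))$ |
| $f(u)=(u-1)_+^\alpha$, $\alpha\ge1$ | $\Theta(\epsilon^{-2/\alpha}/\log^4(1/\epsilon))$ |
| KL, Hellinger, Pearson, Jensen–Shannon | $O(\log^6(1/\epsilon))$ |

## 4 Limits of Small-Memory Estimators

A *score model* consists of a slope $\lambda\in(0,1]$ and a probability measure $\rho$ on $[-a,a]$ with $\int e^{\lambda t}d\rho=1$. It draws $t$ from $\rho_{-1}=\rho$ for negative labels and from $\rho_1=e^{\lambda t}\rho$ for positive labels. Its *value* is $I=\int g(\lambda t)\,d\rho$.

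We conceal $t$ behind an inner product. Let $n<d$ and $\kappa=B/(2n)$. Draw a hidden vector $v$ uniformly from $[-\frac12,\frac12]^n$. For each observation, draw an independent uniform $u$ from the same cube and set

$$\tau=t-\kappa\langle v,u\rangle,\qquad X=\Big(\frac{2\tau}{B},\frac{u}{\sqrt n}\Big),\qquad \theta_v=\Big(\frac B2,\ \kappa\sqrt n\,v\Big).\tag{3}$$

Then $|\tau|\le a+B/8\le B/4$, so $\|X\|\le1$. Also $\|\theta_v\|\le B$ and $\langle\theta_v,X\rangle=t$. For every $v$, we therefore obtain a member of the model with parameter $\lambda\theta_v$ and divergence $I$.

A single observation influences the estimator only through the states before and after it. The next lemma shows that this influence is almost a low-degree polynomial in $t$.

**Lemma 10** *For $j\le4^n$, let $V_j(v)$ and $U_j(\tau,u)$ be measurable and $[0,1]$-valued, with $\sum_jV_j(v)U_j(\tau,u)\le1$ and with $U_j=0$ for $|\tau|>B/4$. Put*

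$$F(t)=\sum_j\mathbb E_{u,v}\big[V_j(v)\,U_j(t-\kappa\langle v,u\rangle,u)\big].$$

*Let $2\le r\le n/2$ and $W=250\sqrt{nr}/B$. For every integer $k\ge1$, some real polynomial $P$ of degree below $k$ satisfies*

$$\|F-P\|_a\le\Delta:=40n\big[e^{-r}+(eaW/k)^k\big].$$

**Lemma 11** *Let $S\le n<d$, with $r,k,\Delta$ as above. Suppose two score models, with values $I$ and $I'$, satisfy*

$$\Big|\int P\,d(\rho_y-\rho_y')\Big|\le\zeta\|P\|_a$$

*for $y=\pm1$ and all polynomials of degree below $k$. If $m(\Delta+\zeta)\le1/8$, then $\epsilon_f(m,S)\ge|I-I'|/2$.*

Theorem 1 follows by taking both slopes equal to 1. This choice says nothing about KL, which is then the first moment of $\rho_1$. To reach every divergence, we also conceal the slope.

**Lemma 12** *Suppose $f$ is not affine on $[e^{-a},e^a]$. For every $k\ge1$, there are two score models with different values whose moments of order below $k$ agree in each class.*

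**Theorem 13** *Suppose $f$ is not affine on $[e^{-a},e^a]$, and fix $A>0$ and $\beta\in(0,2)$. There is $\epsilon_0=\epsilon_0(f,a,A,\beta)>0$ such that, for all sufficiently large $B$,*

$$d>B^2,\quad S\le B^{2-\beta},\quad m\le B^A\qquad\Longrightarrow\qquad\epsilon_f(m,S)\ge\epsilon_0.$$

In particular, the sample size in Theorem 8 cannot be made polynomial in $B/\epsilon$ for any such $f$.

## 5 Extensions and Open Cases

**Several Passes** Theorems 1 and 13 hold for $p$ passes over the same observations, with $pS$ in place of $S$. The proof of Lemma 11 covers this case.

**The Gaussian Kernel** Add a coordinate to place the points in (3) on the unit sphere. There,

$$e^{-\|x-x'\|^2/2}=e^{-1}\sum_j\langle x,x'\rangle^j/j!,$$

so the score has RKHS norm at most $\sqrt e\,B$. The lower bounds therefore apply to this Gaussian RBF kernel after rescaling $B$ by a constant.

**What Remains Open** Our upper bounds use quasi-polynomially many observations, and we make no claim about running time. We do not determine the optimal trade-off at polynomial sample sizes. In particular, for KL with $B$ fixed, we do not know whether $\operatorname{polylog}(1/\epsilon)$ bits and $\operatorname{poly}(1/\epsilon)$ observations suffice together.

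## Appendix

We use three classical results of Jackson and Bernstein [21], and the Babenko–Beckner inequality [11].

- **(F1)** If the $j$th derivative of a function is Hölder of order $\gamma\in(0,1]$ on an interval, its degree-$k$ approximation error is $O(k^{-j-\gamma})$.
- **(F2)** If a function is analytic and bounded by 1 on a fixed complex neighbourhood of an interval, that error is at most $Ce^{-ck}$. The constants depend only on the interval and the neighbourhood.
- **(F3)** A polynomial of degree at most $k\ge1$ satisfies $|P(b\cos\xi)|\le\|P\|_b\,e^{k|\operatorname{Im}\xi|}$ for complex $\xi$. In particular, its coefficients are at most $C^k\|P\|_b$. Here $b$ can be any fixed positive number.
- **(F4)** Let $\hat U(\xi)=\int_{\mathbb R^n}U(u)e^{-\mathrm i\langle\xi,u\rangle}du$, $q\ge2$ and $q'=q/(q-1)$. Then
$$\|\hat U\|_{L^q}\le(2\pi)^{n/q}\big(q'^{1/q'}/q^{1/q}\big)^{n/2}\|U\|_{L^{q'}}\le\big(2\pi\sqrt{e/q}\big)^{n/q}\|U\|_{L^{q'}}.$$
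The second inequality uses $q'^{\,q-1}\le e$.

We prove the lower bounds first.

**Proof of Lemma 10** Put $q=n/r\ge2$ and fix $\tau$. Let $\bar V_j,\bar U_j$ be the means of $V_j,U_j(\tau,\cdot)$ over the cube, which has volume 1. Extend these functions by zero. Their $L^{q'}$ norms are at most $\bar V_j^{1/q'}$ and $\bar U_j^{1/q'}$.

Hölder's inequality in $v$, the substitution $\xi=\kappa\omega v$, and (F4) give

$$\Big|\mathbb E\big[V_j(v)U_j(\tau,u)e^{-\mathrm i\omega\kappa\langle v,u\rangle}\big]\Big|\le(\bar V_j\bar U_j)^{1/q'}\Big(\frac{2\pi\sqrt{e/q}}{\kappa|\omega|}\Big)^{r}.$$

Since $\sum_j\bar V_j\bar U_j\le1$, Hölder's inequality in $j$ gives $\sum_j(\bar V_j\bar U_j)^{1/q'}\le4^r$. Moreover,

$$8\pi\sqrt{e/q}\,/\kappa=16\pi\sqrt e\,\sqrt{nr}/B\le W/e.$$

The Fourier transform of $F$ is

$$\hat F(\omega)=\int_{-B/4}^{B/4}e^{-\mathrm i\omega\tau}\sum_j\mathbb E\big[V_j(v)U_j(\tau,u)e^{-\mathrm i\omega\kappa\langle v,u\rangle}\big]\,d\tau.$$

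Consequently

$$|\hat F(\omega)|\le\frac B2\min\Big\{1,\Big(\frac{W}{e|\omega|}\Big)^r\Big\}.$$

The function $F$ has compact support. It is also continuous: for $u\ne0$, integration over $v$ convolves a bounded function with an integrable density, and dominated convergence handles the integral over $u$. Fourier inversion therefore holds at every point.

Frequencies $|\omega|>W$ contribute at most $BWe^{-r}/(2\pi)$. For the other frequencies, replace $e^{\mathrm i\omega t}$ by its Taylor polynomial of degree $k-1$. On $[-a,a]$, this changes the inversion integral by at most $BW(aW)^k/(2\pi\,k!)$. Take real parts, and use $BW/(2\pi)\le40n$ and $k!\ge(k/e)^k$. ∎

**Proof of Lemma 11** An estimator with error below $|I-I'|/2$ gives a test whose acceptance probabilities under the two models differ by at least $1/3$, after averaging over $v$. Fix a random string that preserves this difference.

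Change the observations from the first score model to the second, one at a time, keeping $v$ common. Consider one position and fix its label $y$. Let $j$ range over pairs of states immediately before and after that position. There are at most $4^n$ pairs.

For $|\tau|\le B/4$, let $U_j(\tau,u)$ indicate that the observation produces the transition $j$. Let $V_j(v)$ be the probability, given $v$, that the earlier observations lead to its first state and the later observations lead from its second state to acceptance. Then $\sum_jV_jU_j$ is an acceptance probability, so Lemma 10 applies. Its function $F(t)$ is the acceptance probability conditional on $t$ and $y$ at this position.

The polynomial from Lemma 10 satisfies $\|P\|_a\le1+\Delta\le2$. Hence

$$\Big|\int F\,d(\rho_y-\rho_y')\Big|\le2\Delta+2\zeta.$$

Averaging over $y$ and summing over positions gives a total difference of at most $1/4$, a contradiction.

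For $p$ passes with $pS\le n$, let $j$ list the $2p$ states around the position. Let $U_j$ check all $p$ transitions. Let $V_j$ be the probability that the other observations link the listed states, from the initial state to acceptance. The rest is unchanged. ∎

**Proof of Theorem 1** Take $n=S$, $r=3\log m$ and $k=\lceil C_1K\rceil$, where $C_1=\max\{3,250\sqrt3\,e^2a\}$. The assumptions give $r\le n/2$ and $K\ge\log m$. Thus

$$(eaW/k)^k\le e^{-k}\le m^{-3},\qquad\Delta\le80m^{-2}.$$

By Hahn–Banach, there is a signed measure $\nu$ on $[-a,a]$, of total variation at most 1, that annihilates polynomials of degree at most $2k$ and has $\int g\,d\nu=E_{2k}(g;a)$. The degree-$k$ Taylor polynomial of $e^t$ has error at most $Ce^{-k}$ on this interval. Hence

$$\Big|\int Pe^t\,d\nu\Big|\le Ce^{-k}\|P\|_a\qquad(\deg P<k).$$

The corrected measure

$$\tilde\nu=\nu-\frac{\int e^t\,d\nu}{2\sinh a}\,(\delta_a-\delta_{-a}),$$

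where $\delta_{\pm a}$ are point masses, annihilates both $1$ and $e^t$. It differs from $\nu$ by at most $Ce^{-k}$ in total variation.

Put $\rho=c\tilde\nu_++\pi_0$ and $\rho'=c\tilde\nu_-+\pi_0$. Choose the common measure $\pi_0$ on $\{\pm a\}$ so that both measures integrate $1$ and $e^t$ to 1. At $c=0$ its masses are $(1+e^{\pm a})^{-1}>0$, so it is nonnegative for a small constant $c>0$.

These two score models have slope 1 and satisfy Lemma 11 with $\zeta\le Cm^{-3}$, once $m\ge C$. Their values differ by at least $cE_{2k}(g;a)-C\|g\|_ae^{-k}$. ∎

**Proof of Lemma 12** Start with slope 1 and the density $\rho\propto e^{-t/2}$ on $[-a,a]$. Let

$$\mathcal V_\lambda=\operatorname{span}\{t^j,\ t^je^{\lambda t}:0\le j<k\}.$$

If $g\notin\mathcal V_1$, add to $\rho$ a small multiple of the component of $g$ orthogonal to $\mathcal V_1$ in $L^2[-a,a]$. This component is bounded, so positivity is preserved. The required moments stay fixed and the value changes.

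Otherwise $g=P_0+P_1e^t$, with polynomials of degree below $k$. They are not both constant, because $f$ is not affine. Therefore

$$\phi(t):=t\big(P_0'(t)+P_1'(t)e^t\big)\notin\operatorname{span}\{1,e^t\}.$$

After a perturbation of the preceding kind, we may assume that $\int\phi\,d\rho\ne0$, with $\rho$ still a score model of slope 1 having a continuous positive density.

For $\lambda<1$ near 1, choose $\psi_\lambda\in\mathcal V_\lambda$ so that, for all $j<k$,

$$\int t^j\psi_\lambda\,dt=0,\qquad \int t^je^{\lambda t}\psi_\lambda\,dt=\int t^j(e^t-e^{\lambda t})\,d\rho.$$

The Gram matrix of this system is invertible and continuous near $\lambda=1$, so $\psi_\lambda\to0$ uniformly. Thus $\rho+\psi_\lambda$, with slope $\lambda$, is a score model having the required moments. Its value is

$$\int P_0(\lambda t)\,d\rho+\int P_1(\lambda t)e^t\,d\rho.$$

The derivative of this expression at $\lambda=1$ is $\int\phi\,d\rho\ne0$. ∎

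**Proof of Theorem 13** Take $n=\lceil B^{2-\beta}\rceil$, $r=(A+3)\log B$ and $k=\lceil3(A+3)/\beta\rceil$. For large $B$, we have $2\le r\le n/2$, $n\le B^2$ and $eaW\le B^{-\beta/3}$. Hence $m\Delta\le80/B$. Apply Lemma 11, with $\zeta=0$, to the pair from Lemma 12. That pair does not depend on $B$. ∎

**Proof of Lemma 4** We first construct a regression operator and then use it twice.

*Projection.* Let $\Phi(X)$ lie in a Euclidean unit ball, and let $A\ge1\ge\delta_1>0$. Let $\mathcal U$ be a finite set of functions, each within $\delta_1$ in $L^2$ of some $\langle\vartheta,\Phi\rangle$ with $\|\vartheta\|\le A$.

Draw a matrix $G$ with $D=\lceil400|\mathcal U|A^2/\delta_1^2\rceil$ rows and independent uniform entries $\pm D^{-1/2}$. Set $\Psi=G\Phi/2$ if $\|G\Phi\|\le2$, and $\Psi=0$ otherwise.

For fixed $x,x'$, the variable $\langle Gx,Gx'\rangle$ has mean $\langle x,x'\rangle$ and variance at most $2\|x\|^2\|x'\|^2/D$. Thus $\Pr(\|Gx\|>2\|x\|)\le1/D$, and

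$$\mathbb E_G\|\langle2G\vartheta,\Psi\rangle-\langle\vartheta,\Phi\rangle\|_{L^2}^2\le3A^2/D.$$

By Markov's inequality and a union bound, with probability at least $0.99$ each $u\in\mathcal U$ is within $2\delta_1$ of a function $u^\circ=\langle\vartheta^\circ,\Psi\rangle$ with $\|\vartheta^\circ\|\le4A$.

*Regression.* Put $\Sigma=\mathbb E\Psi\Psi^\top$, $M_0=I$ and

$$M_{j+1}=2M_j-M_j\Sigma M_j,\qquad\text{so that}\qquad M_j=\sum_{i<2^j}(I-\Sigma)^i.\tag{4}$$

Stop when $A^2/\delta_1^2\le2^j<2A^2/\delta_1^2$, and write $M=M_j$. Since $0\preceq\Sigma\preceq I$,

$$0\preceq M\preceq2^jI,\qquad0\preceq M\Sigma\preceq I,\qquad\Sigma(I-M\Sigma)^2\preceq2^{-j}I.$$

Define $\mathcal Lu=M\,\mathbb E[u\Psi]$ and $\Pi u=\langle\mathcal Lu,\Psi\rangle$. The operator $\Pi$ is self-adjoint on $L^2$ and has the same nonzero spectrum as $M\Sigma$. Hence $\Pi$ and $I-\Pi$ are contractions. Also

$$\|\mathcal L\|^2=\|M\Sigma M\|\le2^j,\qquad\|\mathcal Lu^\circ\|\le4A,\qquad\|(I-\Pi)u^\circ\|_{L^2}\le4\delta_1.$$

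It follows that, for $u\in\mathcal U$ and any $\tilde u\in L^2$,

$$\|\Pi\tilde u-u\|_{L^2}\le\|\tilde u-u\|_{L^2}+6\delta_1,\qquad\|\mathcal L\tilde u\|\le8A+\frac{2A}{\delta_1}\|\tilde u-u\|_{L^2}.\tag{5}$$

*First application.* Choose $J=\lceil C\ell\rceil\ge\ell$ so that truncating

$$t=2\sum_{j\text{ odd}}h^j/j$$

at $J$ costs at most $\delta/2$. This is possible because $|h|\le\tanh(a/2)<1$. Take $\mathcal U=\{h^0,\dots,h^J\}$ and $\delta_1=\delta^2$.

Every power of $\tanh(\xi/2)$ is bounded by 1 on $|\operatorname{Im}\xi|\le\pi/2$. By (F2) and (F3), each $h^j$ is within $\delta_1$ of a polynomial in $t$ of degree $k=O(\ell)$, with coefficients at most $C^k$. We can therefore use

$$\Phi(x)=(k+1)^{-1/2}(1,x,x^{\otimes2},\dots,x^{\otimes k}),\qquad A=(CB)^k=e^{O(\ell^2)}.$$

Define

$$w_0=M\,\mathbb E\Psi,\qquad w_{j+1}=M\,\mathbb E[Y\Psi\Psi^\top]\,w_j,\qquad\mu_j=\langle w_j,\mathbb E\Psi\rangle.\tag{6}$$

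The functions $u_j=\langle w_j,\Psi\rangle$ satisfy $u_0=\Pi1$ and $u_{j+1}=\Pi(hu_j)$. Since $|h|\le1$, induction with (5) gives

$$\|u_j-h^j\|_{L^2}\le6(j+1)\delta^2.$$

For $\ell\ge C$, this proves the first claim in (2). It also shows that $\tilde t=2\sum_{j\le J,\ j\text{ odd}}u_j/j$ satisfies $\|\tilde t-t\|_{L^2}\le\delta$.

*Second application.* Take $\Phi(x)=x$, $\mathcal U=\{t\}$, $A=B$ and $\delta_1=\delta$. Call the resulting projected feature $z$ and the resulting matrix $M'$. Put

$$w=M'\,\mathbb E[\tilde t z]=\sum_{j\le J,\ j\text{ odd}}\frac2j\,M'\,\mathbb E[z\Psi^\top]\,w_j.\tag{7}$$

Then (5) gives the other two claims in (2).

Finally, (4), (6) and (7) have degree at most 3 and total depth $O(\ell^2)$. All dimensions and matrix entries are $e^{O(\ell^2)}$. The same bound holds for the entries of $w_j$ and $w$, because $\|u_j\|_{L^2}\le1$ for every $G$. These equations therefore form a circuit. ∎

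**Proof of Lemma 5** We use induction on the level. Given the selected term, the estimates of its factors are independent and unbiased, so the trial is unbiased. Each factor has magnitude $e^{O(\ell^2)}$ and is estimated with variance at most 1. The trial therefore has second moment $e^{O(\ell^2)}$, with a constant independent of the level.

Rounding adds at most $1/4$ to the variance, so $e^{O(\ell^2)}$ trials give variance at most $\delta^2$. Over $O(\ell^2)$ levels, there are $e^{O(\ell^4)}$ trials in total.

Each active routine holds its own counter and at most three completed counters. The clock and the random string identify the current trials and their selected terms. ∎

**Proof of Lemma 6** Unbiasedness and the rounding rule give

$$\mathbb E[BZ_j\mid\sigma_j]=\langle w,\sigma_j\rangle,\qquad\mathbb E[B^2Z_j^2\mid\sigma_j]\le\langle w,\sigma_j\rangle^2+B^2.$$

Given $(X,Y)$, the variables $\xi_j=BZ_j\langle\sigma_j,z\rangle$ are independent and identically distributed, with mean $\langle w,z\rangle$. Their second moment is at most $3\|w\|^2+B^2\le301B^2$.

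Apply the identity $\mathbb Ex^N=e^{s(x-1)}$ first to $x=1+\mathrm i\omega\langle w,z\rangle/s$, and then to $x=1+\omega^2\mathbb E[\xi_1^2|X]/s^2$. This proves both moment claims.

Since $\mathbb EZ_j^2\le101$, the same identity gives $\mathbb E\prod_{j\le N}2(1+Z_j^2)\le e^{203s}$. By Markov's inequality, with probability at least $1-m^{-2}$,

$$\sum_{j\le N}\log\big(2(1+Z_j^2)\big)\le205s.$$

Up to a constant factor, this sum bounds both $N$ and the length of a self-delimiting encoding of the list. ∎

**Proof of Lemma 7** Normalize $\|P\|_b=1$ and put $\gamma=(b-a)/4$. Convolve the indicator of $[-a-\gamma,a+\gamma]$ with $k+1$ uniform densities on $[-\gamma/(k+1),\gamma/(k+1)]$. The resulting function $\chi$ takes values in $[0,1]$, equals 1 on $[-a,a]$, and vanishes outside $[-a-2\gamma,a+2\gamma]$. It satisfies $|\chi^{(j)}|\le(Ck)^j$ for $j\le k$.

The support of $\chi$ stays away from $\pm b$. For $t$ in this support and complex $|\xi|\le1$, (F3) therefore gives $|P(t+\xi)|\le e^{Ck|\xi|}$. Cauchy's estimate with radius $j/k$ yields $|P^{(j)}(t)|\le(Ck)^j$ for $1\le j\le k$. By Leibniz's rule, $|(\chi P)^{(k)}|\le(Ck)^k$.

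The Fourier coefficients of $\chi P$ on $[-b,b]$ thus satisfy $|c_\nu|\le\min\{1,(C_1k/|\nu|)^k\}$ for a constant $C_1$. Their absolute sum over $|\nu|>\lceil eC_1k\rceil$ is at most $Ce^{-k}$. ∎

**Proof of Theorem 2** Set $\ell=c_0\log^{1/4}m$. Choose $c_0$ small enough that a routine of Lemma 5 uses at most $m^{1/4}$ trials. Taking $c\le c_0/3$ in the hypothesis ensures

$$B\le S\le e^{\ell/3},\qquad\log m\le K\le S.$$

Condition on (2), and let $s=c_1S$. For each $\omega=\pi\nu/b$ with $0\le\nu\le c_2K$, run two routines whose trials are the real and imaginary parts of $(1-Y)\Xi_\omega$. Choose $c_1$ so that the list in Lemma 6 occupies at most $S/2$ bits. Then choose $c_2$ so that these trials have second moment at most $m^{1/4}$. Clip each completed estimate to $[-2,2]$ and store it to precision $\delta$.

*Resources.* There are $O(Km^{1/4}\delta^{-2})\le m$ outer trials. With probability at least $1-1/m$, all of them satisfy the size bounds of Lemma 6. The total number of trials, and hence of observations, is then

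$$O(KS\,m^{1/2}\delta^{-2})\le m.$$

Each trial has conditional second moment at most $m$. With probability at least $1-m^{-2}$, none of the first $m$ trials exceeds $m^2$ in magnitude. Every counter then fits in $O(\log m)$ bits.

The counters occupy $O(\log^{3/2}m)$ bits in total. The completed estimates occupy $O(K\ell)=O(\sqrt S\log^{3/4}m)$ bits. Both quantities are $o(S)$ because $S\ge\log^2m$. If any bound is violated, the estimator stops and outputs zero. It therefore always uses at most $S$ bits and $m$ observations.

*Accuracy.* We have $\mathbb E_Re^{\mathrm i\omega t}=\mathbb E[(1-Y)e^{\mathrm i\omega t}]$. By (2), replacing $t$ with $\langle w,z\rangle$ changes this expectation by at most $14|\omega|\delta$. Apply Chebyshev's inequality and a union bound to the routines run without the stopping rule. With probability at least $0.99$, all their estimates are within $CK\delta$ of $\mathbb E_Re^{\mathrm i\omega t}$. Negative frequencies follow by conjugation.

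Given $f$, let $P$ be its best approximation in the definition of $E_k(g;b)$, with $k=\lfloor c_3K\rfloor$. Then $\|P\|_b\le2\|g\|_b$. For small $c_3$, Lemma 7 uses only stored frequencies. Output the real part of the corresponding linear combination. Its error is at most

$$E_k(g;b)+C\|g\|_b\big(e^{-k}+K^2\delta\big)\le E_k(g;b)+C\|g\|_b\,e^{-\ell/3}.$$

None of the events used depends on $f$. For $m\ge C$, their total failure probability is below $1/3$. ∎

**Proof of Theorem 8** Since $dR=(1-h)\,dP_X$, where $P_X$ is the marginal law of $X$,

$$I_f=\mathbb E\big[(1-h)\,g(2\operatorname{artanh}h)\big].$$

The integrand is analytic in $h$ near $[-\tanh(a/2),\tanh(a/2)]$. By (F2) and (F3), it is within $\epsilon/2$ of a polynomial of degree $O(L)$ with coefficients $e^{O(L)}$.

Take $\ell$ to be a sufficiently large multiple of $L$, and run the routines for $\mu_0,\dots,\mu_J$. By Lemma 4 and Chebyshev's inequality, with probability at least $0.97$ they estimate all the moments $\mathbb Eh^j$ within $O(\sqrt\ell\,e^{-\ell})$. Substitution into the polynomial adds error at most $\epsilon/2$.

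The routines use at most $m=e^{O(\ell^4)}$ trials. Bound the counters as in the preceding proof. The memory is then $O(\ell^2\log m)=O(L^6)$. ∎

**Proof of Corollary 3** For (i), convexity makes $g$ Lipschitz on $[-b,b]$, so (F1) gives $\deg_b(\epsilon/2)=O(1/\epsilon)$. The claimed upper bound on memory therefore lies in the range of Theorem 2, and the additive error in that theorem is at most $\epsilon/2$. This proves the upper bound.

Now apply Theorem 1 at $S=\max\{S_f,S_0\}\le m$. Since $e^{-K}\le1/m\le\epsilon$, we obtain $E_{CK}(g;a)\le C\epsilon$. Thus $\deg_a(C\epsilon)\le CK$, which is the lower bound.

For (ii), it suffices to show that $E_k(g;a)$ and $E_k(g;b)$ have order $k^{-\alpha}$. The additive terms in Theorems 1 and 2 are then negligible after adjusting the constants. The upper estimate is (F1).

For the lower estimate, put $t_0=\log u_0$ and $\gamma=a-|t_0|$. The distributional Fourier transform of $x_+^\alpha$ is a nonzero multiple of $\omega^{-\alpha-1}$ on $(2,3)$. Hence there is a Schwartz function $\psi$, with Fourier transform supported in $\{2\le|\omega|\le3\}$, such that $\int x_+^\alpha\psi\ne0$.

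If $\deg P\le k$, then $P(t_0+\gamma\sin(x/k))$ has frequencies in $[-1,1]$ and integrates to zero against $\psi$. Therefore

$$k^\alpha\|\psi\|_{L^1}E_k(g;a)\ge k^\alpha\Big|\int g\big(t_0+\gamma\sin(x/k)\big)\psi(x)\,dx\Big|.$$

The constant term of $g$ contributes nothing. By dominated convergence, the right side tends to $(\gamma u_0)^\alpha|\int x_+^\alpha\psi|>0$. ∎

**Proof of Proposition 9** Let $X$ be uniform on $\{\pm e_1,\dots,\pm e_n\}$, and draw $\theta$ uniformly from $\{\pm40\epsilon\}^n$. The classes are balanced by symmetry, so every $\theta$ gives a member of the model.

We have $|\eta(e_j)-\frac12|\ge8\epsilon$. An estimate with $L^1$ error at most $\epsilon$ therefore identifies the signs of at least $3n/4$ coordinates of $\theta$.

For a fixed random string there are at most $2^S$ possible estimates. By Hoeffding's inequality, each identifies that many signs with probability at most $e^{-n/8}$ over $\theta$. Hence $2^Se^{-n/8}\ge2/3$, which gives $S\ge n/6-1$. ∎
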